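# A Short Proof of the Abe–Biermann–Long Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abe, Biermann and Long showed that when rewards are an unknown linear function of feature vectors, their algorithm CRW has expected regret at most $\sqrt{2mn}$ over $m$ trials with $n$ alternatives. We give a short, self-contained proof for the same algorithm with the same constant. The proof keeps a single term of the variance of the prediction error and applies $(A+B)^2\ge 4AB$ to it. We also prove their matching lower bound without case distinctions, and recover their upper bound for binary rewards with a smaller constant.

**Keywords:** Reinforcement learning, immediate rewards, contextual bandits, inverse gap weighting, online learning.

## 1 Introduction

A system that chooses an advertisement or a message learns only how well its own choice worked. It must therefore sometimes try alternatives that look inferior. Abe, Biermann and Long [1], building on [2, 10], proposed trying each one with a probability that falls off inversely with its apparent disadvantage. This rule is now called *inverse gap weighting*.

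Their central result [1, Theorem 2] concerns rewards that are exactly linear in a worst-case sequence of feature vectors. It says that inverse gap weighting, combined with the Widrow–Hoff update, has expected regret at most $\sqrt{2mn}$ in every dimension. The proof has two parts. The easy part shows that the squared prediction errors sum to at most 1. The substantial part bounds the regret of one trial by the squared error of that trial. In [1], this is done by maximizing over the rewards of the inferior alternatives, then over the reward of the best one, and then distinguishing whether the best alternative is the greedy one.

We replace the second part with one chain of inequalities. If the regret of a trial is large, the prediction error at the best alternative lies far above the *average* prediction error. That alternative is chosen often enough for its term in the variance of the error to pay for the regret. The other $n-1$ terms can be discarded, and the constant of [1] survives.

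The one-trial inequality has been proved several times since Foster and Rakhlin [7] made it the basis of a general reduction from contextual bandits to regression. Their proof follows [2] closely. The simplest later proof that we know is that of Foster, Kakade, Qian and Rakhlin [6], also presented in the lecture notes [8], which current work such as [11] cites for it. It estimates two error terms separately and loses a constant factor. Sharp constants have been obtained by solving the one-trial minimax problem [5, 8] and by convex duality [13]. Section 2.2 compares these arguments with ours.

Our ingredients have precedents. The progress argument is due to Cesa-Bianchi, Long and Warmuth [4]. The two properties of the sampling rule that we use appear within the proof in [1], and were isolated by Simchi-Levi and Xu [12]. Carranza, Krishnamurthy and Athey [3] showed, for independent contexts and up to constant factors, that the variance of the prediction error controls the regret of inverse gap weighting. Our contribution is the short derivation, and in particular the observation that one term of the variance gives the bound of [1] in full.

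## 2 Continuous-valued rewards

There are $m$ trials. In trial $t$ the learner sees vectors $\vec x_{t,1},\dots,\vec x_{t,n}\in\mathbf R^d$, picks $a_t\in\{1,\dots,n\}$, and observes only $y_{t,a_t}$. Here $y_{t,i}=\vec v\cdot\vec x_{t,i}$ for an unknown $\vec v$. The feature vectors and $\vec v$ are fixed in advance, and the run is *admissible* if all of them have Euclidean length at most 1. The expected regret is

$$R=\sum_{t=1}^m\max_i y_{t,i}-\mathbf E\Big(\sum_{t=1}^m y_{t,a_t}\Big).$$

### 2.1 The upper bound

Given estimates $\hat y_1,\dots,\hat y_n$, let $g$ be an index of a largest one. The *inverse gap distribution* with parameter $\kappa>0$ is

$$p_i=\frac1{n+4\kappa(\hat y_g-\hat y_i)}\quad(i\ne g),\qquad p_g=1-\sum_{i\ne g}p_i .$$

Each $p_i$ with $i\neq g$ is at most $1/n$, so $p_g\ge 1/n$.

Algorithm CRW of [1] takes $\kappa=\sqrt{mn/2}$ and starts from $\vec w_1=\vec 0$. In trial $t$ it

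- forms the estimates $\hat y_{t,i}=\vec w_t\cdot\vec x_{t,i}$,
- draws $a_t$ from their inverse gap distribution, and
- moves to $\vec w_{t+1}=\vec w_t+e_{t,a_t}\vec x_{t,a_t}$, where $e_{t,i}=y_{t,i}-\hat y_{t,i}$ denotes the prediction error.

We begin with the standard bound on the errors.

**Lemma 1 ([4])** *Every admissible run of CRW satisfies $\sum_{t=1}^m e_{t,a_t}^2\le1$.*

**Proof:** Write $\vec x=\vec x_{t,a_t}$ and $e=e_{t,a_t}=(\vec v-\vec w_t)\cdot\vec x$. Then

$$\|\vec v-\vec w_t\|^2-\|\vec v-\vec w_{t+1}\|^2=2e^2-e^2\|\vec x\|^2\ge e^2 .$$

Sum over $t$ and use $\|\vec v-\vec w_1\|\le1$. $\square$

Here is the main theorem.

**Theorem 2 ([1, Theorem 2])** *Every admissible run of CRW has $R\le\sqrt{2mn}$.*

It rests on an inequality about a single trial.

**Lemma 3** *Let $y,\hat y\in\mathbf R^n$ and $e_i=y_i-\hat y_i$. If $p$ is the inverse gap distribution of $\hat y$ with parameter $\kappa>0$, then*

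$$\max_i y_i-\sum_i p_iy_i\le\kappa\sum_ip_ie_i^2+\frac n{2\kappa}.$$

**Proof:** A bar denotes an average under $p$. Let $b$ maximize $y_b$, and let $r=y_b-\bar y$ be the regret. Put $h_i=\hat y_g-\hat y_i+n/(4\kappa)>0$. The product $4\kappa p_ih_i$ equals 1 for $i\ne g$, and equals $np_g\in[1,n]$ for $i=g$. Hence

$$\kappa p_b\ge\frac1{4h_b}\qquad\text{and}\qquad\bar h\le\frac n{2\kappa}.\tag{1}$$

Since $e_i-y_i-h_i$ does not depend on $i$, we have $e_b-\bar e=h_b+(r-\bar h)$. Therefore

$$\kappa\sum_ip_ie_i^2\;\ge\;\kappa\sum_ip_i(e_i-\bar e)^2\;\ge\;\kappa p_b(e_b-\bar e)^2\;\ge\;\frac{\big(h_b+(r-\bar h)\big)^2}{4h_b}\;\ge\;r-\bar h.\tag{2}$$

The first step says that a second moment is at least the variance, and the last is $(A+B)^2\ge4AB$. Now apply the bound on $\bar h$ in (1). $\square$

**Proof of Theorem 2:** Apply Lemma 3 in each trial, conditionally on the earlier trials. Taking expectations, summing, and using Lemma 1 gives

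$$R\le\kappa\,\mathbf E\Big(\sum_{t=1}^m e_{t,a_t}^2\Big)+\frac{mn}{2\kappa}\le\kappa+\frac{mn}{2\kappa}=\sqrt{2mn}.\qquad\square$$

### 2.2 Comparison with earlier proofs

The true regret of a trial exceeds its estimate $\hat y_b-\sum_ip_i\hat y_i$ by $e_b-\bar e$. The earlier proofs that we know handle this difference in one of two ways.

The first is to *maximize over all $n$ rewards*. This is done by calculus in [1, 7] and through the convex conjugate of the $\chi^2$ divergence in [13]. It leaves an expression in the probabilities and estimates, which is bounded in a second stage. The exact minimax calculations in [5, 8] also begin with this maximization. In (2) there is no maximization, and the other rewards enter only through an average.

The second is to *split the difference* [6, Proposition 5.2]. One bounds the estimated regret, and then uses the arithmetic–geometric mean inequality twice. In our notation the two bounds are

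$$e_b\le\kappa p_be_b^2+\frac1{4\kappa p_b},\qquad -\bar e\le\kappa\sum_ip_ie_i^2+\frac1{4\kappa}.$$

The error at $b$ is charged in both. The result has $2\kappa$ in front of the squared error, which for CRW gives $\frac32\sqrt{2mn}$. Reaching Theorem 2 this way takes a further step, such as separating the $b$th term or splitting the errors by sign. In (2) the difference $e_b-\bar e$ stays whole, so there is one term to bound and nothing is charged twice.

The papers [5, 6, 8] use a normalized rule, $p_i=1/(\lambda+4\kappa(\hat y_g-\hat y_i))$ for all $i$, with $\lambda>0$ chosen to make the sum 1. Our proof covers it too. Replace $n$ by $\lambda$ in the definition of $h_i$. Then $4\kappa p_ih_i=1$ for every $i$, and (2) gives Lemma 3 with additive term $\bar h=n/(4\kappa)$. The exact minimax value is only slightly smaller, at $(n-1)/(4\kappa)$ [8].

### 2.3 The lower bound

The rate in Theorem 2 is optimal when $m\ge n$ and $d\ge\sqrt{mn}$. The proof in [1], which draws on apple tasting [9], offers one safe alternative and many risky ones, at most one of which is good. It consists of a lemma with two cases, followed by four cases for the relative sizes of $m$, $n$ and $d$. We keep that idea and its reward values. Averaging removes the first distinction, and a wrap-around schedule removes the second.

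**Theorem 4 ([1, Theorem 5])** *For all $m,n,d\ge2$, every randomized algorithm has an admissible run with $R\ge\frac1{14}\min\{m,\sqrt{mn},d\}$.*

**Proof:** Let $N=\min\{m,\lfloor\sqrt{m(n-1)}\rfloor,d-1\}$, and take orthonormal vectors $\vec u_0,\dots,\vec u_N$ in $\mathbf R^d$. Alternative 1 has feature vector $\vec u_0$ in every trial. List the other $m(n-1)\ge N^2$ pairs $(t,i)$ in the order

$$(1,2),\dots,(m,2),\ (1,3),\dots,(m,3),\ \dots,\ (m,n).$$

Give $\vec u_1$ to the first $N$ pairs, $\vec u_2$ to the next $N$, and so on through $\vec u_N$. Give $\vec u_0$ to any that remain. Since $N\le m$, each of $\vec u_1,\dots,\vec u_N$ is offered in $N$ different trials.

Consider the targets $\vec v_0=\vec u_0/\sqrt5$ and $\vec v_j=(\vec u_0+2\vec u_j)/\sqrt5$ for $1\le j\le N$. All have length at most 1. Let $R_j$ be the expected regret under $\vec v_j$, and let $q_j$ be the probability under $\vec v_0$ that the algorithm ever picks $\vec u_j$.

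Under $\vec v_0$, picking $\vec u_j$ with $j\ge1$ costs $1/\sqrt5$. Under $\vec v_j$, the observations agree with those under $\vec v_0$ until $\vec u_j$ is picked. So with probability $1-q_j$ it is never picked, which costs at least $1/\sqrt5$ in each of $N$ trials. As no trial has negative regret,

$$R_0+\frac1N\sum_{j=1}^NR_j\ge\sum_{j=1}^N\frac{q_j}{\sqrt5}+\sum_{j=1}^N\frac{1-q_j}{\sqrt5}=\frac N{\sqrt5}.$$

Thus one of $R_0,\dots,R_N$ is at least $N/(2\sqrt5)$.

Finally, $d-1\ge d/2$ and $\lfloor\sqrt{m(n-1)}\rfloor\ge\frac12\sqrt{mn/2}$, so $N\ge\frac13\min\{m,\sqrt{mn},d\}$. The theorem follows because $6\sqrt5<14$. $\square$

## 3 Random binary-valued rewards

Lemma 3 assumes nothing about where the estimates come from, so it also applies to the second model of [1]. An admissible run must now have $y_{t,i}=\vec v\cdot\vec x_{t,i}\in[0,1]$ as well. The learner receives a reward $z_t\in\{0,1\}$ whose mean, given the past and $a_t$, is $y_{t,a_t}$. The expected regret is still $R$.

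### 3.1 The algorithm

Let $m\ge2$ and $\alpha=1/\sqrt m$. Algorithm BW of [1] starts from $\vec w_1=\vec0$. In trial $t$ it

- takes $\hat y_{t,i}$ to be the point of $[0,1]$ nearest to $\vec w_t\cdot\vec x_{t,i}$,
- draws $a_t$ from the inverse gap distribution with parameter $\kappa=(\alpha-\alpha^2)\,m^{3/4}\sqrt n/2$, and
- moves to $\vec w_{t+1}=\vec w_t+\alpha(z_t-\vec w_t\cdot\vec x_{t,a_t})\vec x_{t,a_t}$.

We have absorbed into $\kappa$ the factor $\alpha-\alpha^2$, which [1] writes separately.

### 3.2 The upper bound

The bound in [1, Theorem 14] is $(2+o(1))\,n^{1/2}m^{3/4}$ as $m\to\infty$. The next theorem implies it.

**Theorem 5** *Every admissible run of BW has*

$$R\le\Big(\frac5{16}+\frac1{1-m^{-1/2}}\Big)n^{1/2}m^{3/4}=\Big(\frac{21}{16}+o(1)\Big)n^{1/2}m^{3/4}.$$

**Proof:** Let $\delta_t=(\vec v-\vec w_t)\cdot\vec x_{t,a_t}$ and $s_t=z_t-\vec w_t\cdot\vec x_{t,a_t}$. Expanding the square gives

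$$\|\vec v-\vec w_t\|^2-\|\vec v-\vec w_{t+1}\|^2\ge2\alpha s_t\delta_t-\alpha^2s_t^2 .$$

Given the past and $a_t$, the variable $s_t$ has mean $\delta_t$ and variance at most $1/4$. The right side therefore has conditional mean at least $\alpha(2-\alpha)\delta_t^2-\alpha^2/4$. Summing over $t$,

$$\alpha(2-\alpha)\,\mathbf E\Big(\sum_{t=1}^m\delta_t^2\Big)\le1+\frac{m\alpha^2}4=\frac54 .$$

Since $y_{t,a_t}\in[0,1]$, clipping cannot increase the error, so $|y_{t,a_t}-\hat y_{t,a_t}|\le|\delta_t|$. Lemma 3, applied in each trial, now gives

$$R\le\frac{5\kappa}{4\alpha(2-\alpha)}+\frac{mn}{2\kappa}=\Big(\frac58\cdot\frac{1-\alpha}{2-\alpha}+\frac1{1-\alpha}\Big)n^{1/2}m^{3/4}.$$

It remains to note that $(1-\alpha)/(2-\alpha)\le1/2$. $\square$

## 4 Conclusions and future work

The guarantees of CRW and BW both follow from one term of a variance and the usual progress argument. We have not revisited the remaining results of [1], which concern the agnostic case, its other algorithms, and the lower bound for binary rewards.

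The chain (2) uses the sampling rule only through the two facts in (1). It would be interesting to know whether an equally short argument handles the variants of inverse gap weighting in which the squared error is replaced by a scale-sensitive divergence.

## References

[1] N. Abe, A. W. Biermann, and P. M. Long. Reinforcement learning with immediate rewards and linear hypotheses. *Algorithmica*, 37(4):263–293, 2003.

[2] N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. *International Conference on Machine Learning*, pages 3–11, 1999.

[3] A. G. Carranza, S. K. Krishnamurthy, and S. Athey. Flexible and efficient contextual bandits with heterogeneous treatment effect oracles. *International Conference on Artificial Intelligence and Statistics*, 2023. arXiv:2203.16668.

[4] N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks*, 7(3):604–619, 1996.

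[5] D. J. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. *Advances in Neural Information Processing Systems*, 2020. arXiv:2107.05745.

[6] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.

[7] D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *International Conference on Machine Learning*, 2020. arXiv:2002.04926.

[8] D. J. Foster and A. Rakhlin. Foundations of reinforcement learning and interactive decision making. Lecture notes, arXiv:2312.16730.

[9] D. P. Helmbold, N. Littlestone, and P. M. Long. Apple tasting. *Information and Computation*, 161(2):85–139, 2000.

[10] P. M. Long. On-line evaluation and prediction using linear functions. *Conference on Computational Learning Theory*, 1997.

[11] D. Sarkar and A. Sinha. A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019, 2026.

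[12] D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 47(3), 2022.

[13] Y. Zhu and P. Mineiro. Contextual bandits with smooth regret: Efficient learning in continuous action spaces. *International Conference on Machine Learning*, 2022. arXiv:2207.05849.
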